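\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}

\newtheorem{theorem}{Theorem}
\newcommand{\hi}{\textsc{hi}}
\newcommand{\lo}{\textsc{lo}}
\newcommand{\fu}{\textsc{full}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gopt}{\Gcal_{\mathrm{opt}}}
\newcommand{\Pilo}{\Pi_{\lo}}
\newcommand{\Pifu}{\Pi_{\fu}}
\newcommand{\Hhi}{H_{\hi}}
\newcommand{\Hlo}{H_{\lo}}
\newcommand{\lblhi}{\texttt{Label}_{\hi}}
\newcommand{\lbllo}{\texttt{Label}_{\lo}}
\newcommand{\lblfu}{\texttt{Label}_{\fu}}
\newcommand{\chklo}{\texttt{Inspect}_{\lo}}
\newcommand{\chkfu}{\texttt{Inspect}_{\fu}}
\newcommand{\CLhi}{C^{L}_{\hi}}
\newcommand{\CLlo}{C^{L}_{\lo}}
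\newcommand{\CLfu}{C^{L}_{\fu}}
\newcommand{\CIlo}{C^{I}_{\lo}}
\newcommand{\CIfu}{C^{I}_{\fu}}

\title{Expert Cost in Hierarchical Imitation Learning:\\ A One-Pass Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the bound of Le et al.\ (2018) on the expert cost of hierarchically guided DAgger. We prove it by \emph{billing} each failed episode, in full, to the one policy that was first at fault. A bill always halves the version space of its recipient, and the bound is the sum of the bills. The proof makes a single pass over the episodes and uses no outside result. It keeps the original algorithm, assumptions and constants. The same accounting also identifies the exact worst case, which is lower than the original bound by one inspection per high-level mistake.
\end{abstract}

\section{Introduction}

An imitation learner with a long horizon can consume a great deal of an expert's time. \citet{le} showed that a hierarchy of subtasks reduces this burden. In their algorithm, hg-DAgger, the expert locates the subtask where an episode went wrong and labels primitive actions only there. Their main theorem bounds the total cost of this supervision for finite, realizable policy classes.

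This note asks: \emph{what is the most direct reason for that bound?} The original proof is already short. It is organized by type of query, and makes two passes over the episodes. The first pass pays for high-level labels and subtask inspections. It splits the failed episodes according to whether any subgoal was wrong, and bounds each group. The second pass pays for low-level labels. These cut across the split, because an episode with a wrong subgoal may also contain an earlier failed subtask. The low-level mistake bound, which is quoted from online learning, is therefore applied twice, to two different sets of episodes.

We organize the cost by learner instead. The \emph{first} fault of an episode determines both which queries are made and which learner is certain to improve. Billing the whole episode to that learner removes the overlap and the second pass, and each learner's mistake bound is used once.

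We recall the model in Section~\ref{sec:formalism} and state the results in Section~\ref{sec:il}. Appendix~\ref{app:proofs} has the complete proof, including the halving argument. Appendix~\ref{app:tight}, which the proof does not need, shows that the accounting is exact.

\section{Related Work}

\textbf{Imitation Learning.}
DAgger is due to \citet{ross2011}. The closest work to ours is that of \citet{le}. The model, the algorithm and Theorems~\ref{thm:hier} and~\ref{thm:flat} are theirs, as is the idea of deriving expert cost from mistake bounds. Theirs is the only earlier proof of Theorem~\ref{thm:hier} that we know. Reasoning about a trajectory's first error is standard \citep{ross2010}, and \citet{certik} studies feedback that ends at that error. \citet{li} analyze per-state annotation cost for flat policies.

\textbf{Online Learning.}
The halving algorithm and its analysis are classical \citep{barzdin,littlestone}. We reproduce the argument for completeness.

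\textbf{Combining Several Learners.}
Passing a counterexample for a composite system to a component that it refutes is familiar in query learning. \citet{moerman} does this for product automata; see also \citet{caulfield} on products of concept classes. Our proof applies this idea to hg-DAgger, with a price attached to each component in the usual manner of amortized analysis.

\section{Hierarchical Formalism}\label{sec:formalism}

We work in the setting of \citet{le}, with states $\Scal$, actions $\Acal$ and subgoals $\Gcal$. A \emph{meta-controller} $\mu:\Scal\to\Gcal$ picks a subgoal $g$, and the \emph{subpolicy} $\pi_g:\Scal\to\Acal$ pursues it for at most $\Hlo$ steps. If termination is learned, the decision to stop counts as part of the action. An episode is a sequence of at most $\Hhi$ triples $(s_h,g_h,\tau_h)$, where $g_h=\mu(s_h)$ and $\tau_h$ is the trajectory of $\pi_{g_h}$ from $s_h$. The environment is arbitrary and need not be Markovian.

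The expert has policies $\mu^\star$ and $\pi^\star_g$, and uses the subgoals $\Gopt:=\mu^\star(\Scal)$. It answers the following queries, each at a nonnegative cost.
\begin{itemize}
\item $\lblhi$, at cost $\CLhi$, reveals $\mu^\star(s_h)$ for every $h$.
\item $\lbllo(\tau;g)$, at cost $\CLlo$, reveals $\pi^\star_g$ along $\tau$.
\item $\chklo(\tau;g)$, at cost $\CIlo$, passes or fails $\tau$ as an attempt at $g$.
\item $\lblfu$, at cost $\CLfu$, reveals the expert's action at every step of the episode.
\item $\chkfu$, at cost $\CIfu$, passes or fails the whole episode.
\end{itemize}
Inspections are consistent with the expert's policies:
\begin{itemize}
\item[(A1)] An episode passes if, for every $h$, we have $g_h=\mu^\star(s_h)$ and $\tau_h$ passes.
\item[(A2)] An attempt at a correctly chosen subgoal passes if it agrees with the expert's labels at every step. For the flat algorithm, the same holds for a whole episode.
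\end{itemize}
Le et al.\ state (A1). They use (A2) implicitly when they count a failed inspection as a learner's mistake.\footnote{It cannot be dropped. With singleton classes and inspections that always fail, labels are bought in every round, although all the logarithms in Theorems~\ref{thm:hier} and~\ref{thm:flat} vanish.}

\section{Hierarchically Guided Imitation Learning}\label{sec:il}

Algorithm~\ref{alg:hg} restates hg-DAgger with names for the two exits from its inner loop.\footnote{The original allows a warm start from demonstrations, to which its cost model assigns no charge. A warm start only discards policies that contradict the expert, so the upper bounds and their proofs apply unchanged.}

\begin{algorithm}[ht]
\caption{Hierarchically Guided DAgger (\textbf{hg-DAgger}), after Le et al.}
\label{alg:hg}
\begin{algorithmic}[1]
\FOR{round $t=1,\dots,T$}
  \STATE Run $\mu$ and $\{\pi_g\}$ for one episode
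  \IF{$\chkfu$ fails}
    \STATE Give the result of $\lblhi$ to the learner of $\mu$
    \FOR{each triple $(s_h,g_h,\tau_h)$ in order}
      \IF{$g_h\ne\mu^\star(s_h)$}
        \STATE \textbf{break} \hfill (\hi{} exit)
      \ENDIF
      \IF{$\chklo(\tau_h;g_h)$ fails}
        \STATE Give $\lbllo(\tau_h;g_h)$ to the learner of $\pi_{g_h}$ and \textbf{break} \hfill (\lo{} exit)
      \ENDIF
    \ENDFOR
  \ENDIF
  \STATE Update each learner with its labels
\ENDFOR
\end{algorithmic}
\end{algorithm}

\textbf{Theoretical Analysis.}
The meta-controller is learned from a finite class $\Mcal$, and each subpolicy from a finite class $\Pilo$. The expert is \emph{realizable}: $\mu^\star\in\Mcal$ and $\pi^\star_g\in\Pilo$ for all $g$.

As in the original analysis, each learner runs the halving algorithm. It keeps a \emph{version space}, initially its whole class, and outputs a value with the most votes in that set, breaking ties arbitrarily. We call an expert label that differs from the learner's output a \emph{correction}. A learner discards all policies that contradict a correction, and never discards a policy consistent with all its labels.

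The baseline, flat DAgger, runs one such learner over $\Pifu=\Mcal\times\Pilo^{\Gcal}$. It calls $\chkfu$ in every round, and $\lblfu$ when that inspection fails. The next two theorems are proved in Appendix~\ref{app:proofs}.

\begin{theorem}[Le et al.]\label{thm:hier}
For finite $\Mcal$ and $\Pilo$ and a realizable expert, the expert cost of any $T$-round run of hg-DAgger is at most
\begin{equation}\label{eq:hier}
T\CIfu+\bigl(\log_2|\Mcal|+|\Gopt|\log_2|\Pilo|\bigr)\bigl(\CLhi+\Hhi\CIlo\bigr)+\bigl(|\Gopt|\log_2|\Pilo|\bigr)\CLlo .
\end{equation}
\end{theorem}

\begin{theorem}[Le et al.]\label{thm:flat}
For finite $\Pifu$ and a realizable expert, the expert cost of any $T$-round run of flat DAgger is at most
\begin{equation}\label{eq:flat}
T\CIfu+\bigl(\log_2|\Mcal|+|\Gcal|\log_2|\Pilo|\bigr)\CLfu .
\end{equation}
\end{theorem}

With $c:=\CLhi+\Hhi\CIlo$, the bound \eqref{eq:hier} equals
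\begin{equation}\label{eq:bills}
T\CIfu+c\,\log_2|\Mcal|+\sum_{g\in\Gopt}\bigl(c+\CLlo\bigr)\log_2|\Pilo| .
\end{equation}
The two theorems thus have the same form. Beyond the full inspections, each learner pays a fixed price for each halving of its class. The price is $\CLfu$ for the flat learner and at most $c+\CLlo$ for a hierarchical one, which explains the cost ratio $(c+\CLlo)/\CLfu$ found by Le et al.

A wrong subgoal is never inspected, so the meta-controller's price can be lowered by $\CIlo$. Appendix~\ref{app:tight} shows that there is no other slack.

\begin{theorem}\label{thm:tight}
Theorem~\ref{thm:hier} remains true with $\CIlo\log_2|\Mcal|$ subtracted from \eqref{eq:hier}. For all positive integers $m,n,k,H$, there are an instance with $|\Mcal|=2^m$, $|\Pilo|=2^n$, $|\Gopt|=k$, $\Hhi=H$, and a tie-breaking rule, for which hg-DAgger attains this smaller bound whenever $T\ge m+kn$.
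\end{theorem}

\section{Conclusion}

The cost bound for hg-DAgger follows from billing each failed round to the learner at its first fault. The argument uses one correction per failed round, and it uses halving only to limit the number of rounds in which a learner is corrected. Any other learner with such a limit can be substituted, with that limit replacing the logarithm in \eqref{eq:bills}. We have not addressed noisy or unrealizable experts.

\appendix

\section{Proofs}\label{app:proofs}

A correction names a value that lost the vote, so at most half of the version space survives it. The expert's policy always survives. A learner with class $\Fcal$ that is corrected in $r$ rounds therefore has $1\le 2^{-r}|\Fcal|$, that is,
\begin{equation}\label{eq:halve}
r\le\log_2|\Fcal| .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
Beyond the $T$ full inspections, each failed round costs $\CLfu$ and, by (A2), corrects the learner. Apply \eqref{eq:halve} with $|\Pifu|=|\Mcal|\,|\Pilo|^{|\Gcal|}$.
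\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
Beyond the $T$ full inspections, only failed rounds cost anything, and by (A1) each of them takes an exit. At the \hi{} exit, bill the round's cost, at most $c$, to $\mu$. At the \lo{} exit, bill its cost, at most $c+\CLlo$, to $\pi_{g_h}$, where $g_h=\mu^\star(s_h)\in\Gopt$. The billed learner is corrected in that round: $\mu$ because $g_h\neq\mu^\star(s_h)$, and $\pi_{g_h}$ by (A2). By \eqref{eq:halve}, the total cost is at most \eqref{eq:bills}, which equals \eqref{eq:hier}.
\end{proof}

\section{Additional Details on Tightness}\label{app:tight}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
A round that takes the \hi{} exit calls $\chklo$ at most $\Hhi-1$ times. Each bill to $\mu$ is therefore at most $c-\CIlo$, which gives the smaller bound.

For equality, take $\Hlo=1$, $\Acal=\{0,1\}$ and $\Gcal=\{0,1,\dots,k\}$, with no warm start and with ties broken toward $0$. There is a neutral state $o$, and there are test states $x_{g,j}$ and $z_i$ for $1\le g\le k$, $1\le j\le n$ and $1\le i\le m$. The classes consist of the policies $\mu^v$ for $v\in\{0,1\}^m$ and $\pi^u$ for $u\in\{0,1\}^n$, with the following values:
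\[
\begin{array}{c|ccc}
 & o & x_{g,j} & z_i\\ \hline
\mu^v & 1 & g & v_i\\
\pi^u & 1 & u_j & u_1
\end{array}
\]
All the expert's policies use the all-ones vector, so $\Gopt=\{1,\dots,k\}$. An inspection passes exactly when all the inspected actions equal $1$, so (A1) and (A2) hold.

Regardless of the actions, each of the first $m+kn$ episodes spends $H-1$ steps at $o$ and its last step at a test state not used before. Later episodes stay at $o$ and pass. Labels at $o$, and \hi-level labels at $x_{g,j}$, eliminate no policies.

At $x_{g,j}$, the meta-controller correctly picks $g$. The learner of $\pi_g$ has no information on $u_j$, so its vote is tied and it plays $0$. The round fails and takes the \lo{} exit after $H$ calls to $\chklo$, at cost $c+\CLlo$.

At $z_i$, the meta-controller has no information on $v_i$, so it picks subgoal $0$. The learner of $\pi_0$ is never given a label, so it plays $0$. The round fails and takes the \hi{} exit after $H-1$ calls to $\chklo$, at cost $c-\CIlo$.

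Including the full inspections, the total is $T\CIfu+m(c-\CIlo)+kn(c+\CLlo)$, as claimed.
\end{proof}

\end{document}
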